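# Delayed Online Convex Optimization: A Square-Root Law for Every Dynamic Regret Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization, delays of at most $d$ rounds multiply the optimal path-length bound on dynamic regret by $\sqrt d$. The known proofs use properties of that particular bound, and for an arbitrary dynamic regret guarantee only a linear factor is known. We show that the square root is universal. In any norm, every comparator-dependent bound that is attainable without delay is also attainable under arbitrary unknown delays, once the Lipschitz constant of round $t$ is multiplied by $O(\sqrt{m_t+d_t})$. Here $d_t$ is the delay of round $t$ and $m_t$ is the number of outstanding gradients. In particular, every guarantee survives up to a factor $O(\sqrt d)$. We then show that the arrival order matters in general, although it does not for path-length bounds. If the backlog is $\sigma$, the worst-case factor is $\Theta(\sqrt\sigma)$ for in-order feedback, but can be arbitrarily close to $\sigma$ otherwise. Finally, our general theorem is non-constructive, so we determine what black-box reductions can do. In Euclidean dimension $n$, the best factor achievable with polynomially many calls to a non-delayed algorithm is $\tilde\Theta(\min\{d,\sqrt{nd}\})$. When only scalar labels are delayed, $O(\sqrt{d\log T})$ is achievable in every dimension.

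## 1. Introduction

In online convex optimization (OCO), a player picks $x_t$ from a convex set $\mathcal K\subseteq\mathbb R^n$ in each round $t\in[T]$ and pays $f_t(x_t)$. With delayed feedback, the gradient of round $t$ is revealed only at the end of round $t+d_t-1$. In a changing environment, performance is measured against a comparator sequence $\mathbf u=(u_1,\dots,u_T)$ by the dynamic regret
$$\mathrm{DR}(\mathbf u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$

Let $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|_2$ be the path-length, and let $d$ and $\bar d$ be the maximum and average delay. Without delay, the optimal bound is $O(\sqrt{T(P_T+1)})$ (Zhang et al., 2018). Wan et al. (2025) proved that delays multiply this bound by $O(\sqrt d)$, and by $O(\sqrt{\bar d})$ if feedback arrives in order. Qiu et al. (2026) removed the in-order assumption, up to logarithmic factors.

Path-length is only one way to describe change. Comparators may recur, follow a dynamical model, be sparse in a dictionary, or belong to some unstructured class. As Wan et al. (2025, Section 2.3) point out, the existing black-box analysis of delayed dynamic regret covers only bounds of one special form. For an arbitrary guarantee, the only method we know of runs one copy of the algorithm per outstanding round (Joulani et al., 2013). This loses a factor equal to the backlog $\sigma$, which is $d$ for constant delays. We therefore ask:

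*Is the factor $\sqrt d$ a property of the path-length, or does it hold for every dynamic regret guarantee? In that generality, does the arrival order matter?*

We answer both questions.

- First, delay is never worse than a larger Lipschitz constant. Any guarantee attainable without delay is attainable under unknown delays if round $t$ is treated as $68G\sqrt{m_t+d_t}$-Lipschitz instead of $G$-Lipschitz (Theorem 1). This holds in every norm and needs no stability of the non-delayed algorithm. It improves the general factor from $d$ to $O(\sqrt d)$.
- Second, the order matters. Every in-order delay sequence with backlog $\sigma$ has worst-case factor $\Theta(\sqrt\sigma)$, while some out-of-order sequences with the same backlog have factor arbitrarily close to $\sigma$ (Theorems 2 and 3).
- Third, we give an efficient black-box reduction with factor $O(\sqrt{rd\log(rT)})$ when each gradient lies in a known $r$-dimensional subspace. For $r=n$, the better of this reduction and that of Joulani et al. (2013) is optimal up to logarithmic factors (Theorems 4 and 5).

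The usual analysis of delays bounds how far an algorithm moves while a gradient is in transit. This is unavailable here, since a general guarantee may come from an algorithm that jumps in every round. We instead compare adversaries. A delayed adversary can repeat one hidden sign for $k$ rounds. A non-delayed adversary can imitate this with $k$ independent signs, because each of them can have correlation of order $1/\sqrt k$ with one common sign. To handle unknown and unequal delays, we decompose each gradient into martingale increments along a clock that runs at speed $1/(m_t+1)$. On this clock, the contributions of both short and long time scales decay geometrically.

Section 2 reviews related work, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Related Work

We first discuss delays, then dynamic regret, and then the tools that we borrow.

### 2.1 Arbitrary Delays

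Weinberger and Ordentlich (2002) handled a fixed delay by interleaving copies of a non-delayed algorithm. Joulani et al. (2013) extended this to arbitrary delays in the reduction known as BOLD. Quanrud and Khashabi (2015) obtained $O(\sqrt{\bar dT})$ static regret with a single instance of gradient descent. Later reductions also use a single instance, but they charge the base algorithm for its movement (Joulani et al., 2016; Ryabchenko et al., 2026; Qiu et al., 2026). They apply when a bound on this movement is available.

### 2.2 Dynamic Regret

Zinkevich (2003) bounded dynamic regret by the path-length, and Zhang et al. (2018) found the optimal rate. Other guarantees concern recurring comparators (Bousquet and Warmuth, 2002), dynamical models (Hall and Willett, 2013), sparse representations (Zhang et al., 2023), and squared variation (Jacobsen and Orabona, 2024). For scalar predictions, the minimax regret against any fixed class of sequences is its Rademacher average (Cover, 1965; Cesa-Bianchi and Lugosi, 2006, Chapter 8).

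Under delays, the closest results are those of Wan et al. (2025) and Qiu et al. (2026), the interval bounds of Jacobsen et al. (2026), and the analysis of BOLD by Wan (2025) for bounds of the form $T^\beta(P_T+1)^{1-\beta}$. These dynamic regret bounds all depend on the path-length.

### 2.3 Additional Discussions

We use minimax duality and symmetrization with a ghost sample, as in Abernethy et al. (2009) and Rakhlin et al. (2015). Foster et al. (2015) studied which comparator-dependent bounds are attainable without delay. Random playouts appear in Cover (1965), Cesa-Bianchi and Shamir (2011), and Rakhlin et al. (2012).

For $n=1$, a square-root bound in terms of *Gaussian* widths can be derived from the coloring argument of Janson (2004) and the subgaussian comparison theorem (Talagrand, 1987; van Handel, 2025). Our comparison is with a bounded, non-delayed, vector-valued adversary, and does not use that theorem.

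## 3. Main Results

This section gives the setting, the general transfer theorem, the effect of the arrival order, and the black-box results.

### 3.1 Necessary Assumptions

Fix a horizon $T$ and any norm $\|\cdot\|$ on gradients. The following two assumptions hold throughout.

**Assumption 1.** The set $\mathcal K\subseteq\mathbb R^n$ is nonempty, compact and convex.

**Assumption 2.** Each $f_t$ is convex. At the end of round $t+d_t-1$, the player receives the index $t$ and a subgradient $g_t\in\partial f_t(x_t)$ with $\|g_t\|\le G$.

Feedback after round $T$ is useless, so we take $1\le d_t\le T-t+1$. Define
$$m_t=|\{s<t: s+d_s>t\}|,\qquad \sigma=\max_t\,(m_t+1).$$
We call $\sigma$ the *backlog*. Then $\sigma\le d$ and $\sum_t(m_t+1)=\sum_t d_t=\bar dT$. The next assumption is used only where stated.

**Assumption 3 (in-order).** The sequence $t+d_t$ is nondecreasing.

Under Assumption 3 we have $\sigma=d$, because rounds $t,\dots,t+d_t-2$ are all outstanding in round $t+d_t-1$.

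**Definition 1.** Let $\phi:\mathcal K^T\times[0,\infty)^T\to[0,\infty]$ be nondecreasing in its second argument. We say that $\phi$ is *attainable without delay* if there is a deterministic algorithm $\mathcal A$ with the following property. In round $t$ it is told a number $W_t$, plays $y_t\in\mathcal K$, and then sees a vector $h_t$ with $\|h_t\|\le W_t$. For all such sequences and all $\mathbf u\in\mathcal K^T$,
$$\sum_{t=1}^T\langle h_t,y_t-u_t\rangle\le\phi(\mathbf u;\mathbf W).$$
A function $\psi:\mathcal K^T\to[0,\infty]$ is attainable without delay if the same holds with $W_t\equiv G$ and right side $\psi(\mathbf u)$.

Since the losses in Definition 1 are linear, a randomized algorithm can be replaced by its mean. A regret bound against a class $\mathcal U$ is the case where $\psi$ is constant on $\mathcal U$ and infinite elsewhere.

### 3.2 Transferring an Arbitrary Guarantee

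The quantity $m_t+d_t$ counts the rounds $s$, including $t$, such that neither of $s$ and $t$ can use the feedback of the other. Our main result says that its square root is all that a delay costs.

**Theorem 1.** *Let $\phi$ be attainable without delay. There is a deterministic player, given no advance information about the delays, such that for all losses, all delays and all $\mathbf u\in\mathcal K^T$,*
$$\mathrm{DR}(\mathbf u)\le\phi(\mathbf u;\mathbf W),\qquad\text{where } W_t=68\,G\sqrt{m_t+d_t}.\tag{1}$$

**Corollary 1.** *Let $\psi$ be attainable without delay. There is a deterministic player, not knowing $d$, such that $\mathrm{DR}(\mathbf u)\le385\sqrt d\,\psi(\mathbf u)$ for all losses, delays and comparators.*

For example, take $\mathcal K=[-1,1]$, $G=1$, and any class $\mathcal U\subseteq[-1,1]^T$. Without delay, the minimax regret against $\mathcal U$ is $\mathbb E\sup_{\mathbf u\in\mathcal U}\sum_t\epsilon_tu_t$, where the $\epsilon_t$ are independent uniform signs. By Corollary 1, the delayed minimax regret is at most $385\sqrt d$ times this value, whatever the class.

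**Remark 1.** The weights in (1) satisfy $\sum_tW_t^2=O(G^2\bar dT)$. Hence a guarantee that scales with $(\sum_tW_t^2)^{1/2}$ loses only $O(\sqrt{\bar d})$, in any arrival order. On a Euclidean domain of radius $R$, the algorithm of Zhang et al. (2018) with the doubling trick has such a guarantee. This recovers the known rate $G\sqrt{R(R+P_T)\bar dT}$.

### 3.3 The Role of the Arrival Order

For a delay sequence $\mathbf d$, define its *price* $\rho(\mathbf d)$ as the infimum of all $\rho$ with the following property. For every $n$, every norm, every $\mathcal K$, and every $\psi$ attainable without delay, some possibly randomized player who knows $\mathbf d$ ensures $\mathbb E[\mathrm{DR}(\mathbf u)]\le\rho\,\psi(\mathbf u)$ for all fixed losses and comparators.

**Theorem 2.** *Every delay sequence satisfies*
$$\sqrt\sigma\le\rho(\mathbf d)\le\min\{\sigma,\,385\sqrt d\}\qquad\text{and}\qquad\rho(\mathbf d)=O\big(\sqrt\sigma\,\log(2d/\sigma)\big).$$
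*In particular, $\rho(\mathbf d)=\Theta(\sqrt\sigma)=\Theta(\sqrt d)$ under Assumption 3.*

Since $\bar d\le\sigma$, path-length bounds lose only about $\sqrt\sigma$ in any arrival order. One might expect the same for all guarantees. This is false.

**Theorem 3.** *For every integer $\sigma\ge1$ and every $\varepsilon\in(0,1]$, there are a delay sequence with backlog $\sigma$ and $d\le(2\sigma/\varepsilon)^{O(\sigma)}$, and a finite class $\mathcal U$ of sequences in a Euclidean unit ball, with the following properties for $G=1$. Without delay, regret $1+\varepsilon$ against $\mathcal U$ is attainable. With these delays, every player has expected regret at least $\sigma$ on some instance.*

Thus the supremum of $\rho(\mathbf d)$ over sequences with backlog $\sigma$ is exactly $\sigma$, and BOLD is optimal in terms of the backlog alone. The example uses very long delays, and the last bound of Theorem 2 shows that delays exponential in $\sqrt\sigma$ are necessary.

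**Remark 2.** Neither term of $m_t+d_t$ can be dropped from (1). Theorem 3 shows this for $d_t$. For $m_t$, take $\mathcal K=[-1,1]$, $G=1$, $d_t=T-t+1$, and the two comparators $\pm(1/d_t)_t$. Let $H=\sum_t1/d_t$. No feedback arrives in time, so the delayed regret is at least $H$. Without delay and with $W_t\le C\sqrt{d_t}$, gradient descent on the coefficient of $(1/d_t)_t$ has regret at most $C\sqrt H$.

### 3.4 Efficient Black-box Reductions

The player in Theorem 1 is built from $\phi$ by a minimax argument, and we do not claim that it is efficient. We now consider players that can only run $\mathcal A$.

**Assumption 4.** The norm is Euclidean, $\|x\|_2\le R$ on $\mathcal K$, and a bound $d\le T$ on the delays is known. Before the game, the adversary fixes the losses and matrices $V_t\in\mathbb R^{n\times r}$ with orthonormal columns, such that $g_t$ always lies in the range of $V_t$. The player sees $V_t$ at the start of round $t$.

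One can always take $r=n$. If $f_t(x)$ depends only on the inner product of $x$ with a feature vector that is seen at once, and only the label is delayed, then $r=1$.

Split the rounds into consecutive blocks $\mathcal T_1,\mathcal T_2,\dots$ of length $d$, the last possibly shorter. All feedback from block $z-2$ is available when block $z$ starts. The reduction feeds $\mathcal A$ random vectors whose joint law is slightly tilted toward the true gradients. Put
$$N=3rT^2,\qquad\delta=(2d\ln N)^{-1/2}.$$
For signs $\epsilon=(\epsilon_t)_{t\in\mathcal T_z}$ with $\epsilon_t\in\{\pm1\}^r$, define
$$h_t(\epsilon)=\frac{G}{\sqrt r}V_t\epsilon_t,\qquad\ell_z(\epsilon)=\frac\delta G\sum_{t\in\mathcal T_z}\langle g_t,V_t\epsilon_t\rangle.$$
Let $\bar\ell_z$ be $\ell_z$ clipped to $[-1,1]$.

> **Algorithm 1 (Tilted playouts).** Input: an algorithm $\mathcal A$ and an integer $J$. Start two copies of $\mathcal A$, one for odd and one for even blocks. In block $z$, use the copy of the same parity as follows.
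>
> 1. If $z\ge3$, draw uniform signs $\epsilon$ for block $z-2$. With probability $(1-\bar\ell_{z-2}(\epsilon))/2$, replace $\epsilon$ by $-\epsilon$. Feed the copy $h_t(\epsilon)$ for $t\in\mathcal T_{z-2}$.
> 2. If $z\ge2$, feed the copy zero for each $t\in\mathcal T_{z-1}$.
> 3. Make $J$ temporary clones of the copy. In each round $t\in\mathcal T_z$, play the average of their decisions. Then feed each clone $h_t$ computed from its own fresh uniform signs.

**Theorem 4.** *Let $\mathcal A$ attain $\psi$ without delay. Under Assumption 4, Algorithm 1 runs $O(JT)$ rounds of $\mathcal A$, and for every fixed $\mathbf u$ it ensures*
$$\mathbb E[\mathrm{DR}(\mathbf u)]\le\sqrt{8rd\ln(3rT^2)}\;\psi(\mathbf u)+GR\Big(1+\frac T{\sqrt J}\Big).$$

With $J=T^2$, the additive term is $2GR$. For delayed labels, this nearly matches Corollary 1 in every dimension.

For general gradients, the dependence on $n$ cannot be avoided. A *$Q$-query reduction* is a randomized delayed player that is not told $\psi$ and makes at most $Q$ queries to $\mathcal A$. A query submits a gradient prefix $h_1,\dots,h_{t-1}$ and receives the decision $y_t$.

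**Theorem 5.** *Let $\mathcal K$ be the Euclidean unit ball, $G=1$, and let $d$ divide $T$. For every $Q$-query reduction, there are an algorithm $\mathcal A$ attaining some $\psi$, linear losses, delays at most $d$, and a comparator with $1\le\psi(\mathbf u)<\infty$ such that*
$$\mathbb E[\mathrm{DR}(\mathbf u)]\ge\frac14\min\Big\{d,\sqrt{\frac{nd}{2\ln(4Q)}}\Big\}\,\psi(\mathbf u).$$

So for polynomial $Q$, the better of BOLD and Algorithm 1 is optimal up to logarithmic factors and the additive term $2GR$.

## 4. Theoretical Analysis

We prove the results in the order in which they were stated.

### 4.1 Proof of Theorem 1

**Reduction to a random adversary.** A *scenario* is a triple $(\mathbf g,\mathbf d,\mathbf u)$ with $\|g_t\|\le G$ and $\phi(\mathbf u;\mathbf W)<\infty$, where $\mathbf W$ is computed from $\mathbf d$ by (1). Before round $s$, the player has observed
$$o_s=\{(t,g_t,d_t):t+d_t\le s\}.$$
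A strategy assigns a point of $\mathcal K$ to each pair $(s,o_s)$. The strategies form a convex set that is compact in the product topology. For each scenario,
$$F=\sum_t\langle g_t,x_t-u_t\rangle-\phi(\mathbf u;\mathbf W)$$
is a continuous affine function of the strategy.

By convexity of the losses, it suffices to find one strategy with $F\le0$ in all scenarios. By compactness, it suffices to do so for each finite set of scenarios. By the minimax theorem, it then suffices to show that for every finitely supported distribution on scenarios, some strategy has $\mathbb E F\le0$.

Fix such a distribution. Let $\mathcal G_s$ be the $\sigma$-field generated by $o_s$, for $1\le s\le T+1$. These form a filtration, and $m_s=s-1-|o_s|$ is $\mathcal G_s$-measurable. Put
$$M_{t,s}=\mathbb E[g_t\mid\mathcal G_s],\qquad\bar g_t=M_{t,t}.$$
Then $\|M_{t,s}\|\le G$, and $M_{t,s}=g_t$ whenever $s\ge t+d_t$.

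Our strategy runs $\mathcal A$ on the vectors $36\bar g_t$, announcing the bound $36G$ in each round, and plays its decisions. Each $x_t$ is $\mathcal G_t$-measurable, so $\mathbb E\langle g_t,x_t\rangle=\mathbb E\langle\bar g_t,x_t\rangle$. Since $\phi$ is monotone,
$$\mathbb E\sum_t\langle g_t,x_t-u_t\rangle\le\frac1{36}\,\mathbb E\phi(\mathbf u;\mathbf W)-\mathbb E\sum_t\langle g_t-\bar g_t,u_t\rangle.\tag{2}$$
It remains to bound the last term.

**The clock.** Set $a_1=0$ and $a_{t+1}=a_t+1/(m_t+1)$. For $c\ge0$, let
$$\tau(c)=\max\{s\le T+1:a_s\le c\}.$$
For $s\le T$ we have $\{\tau(c)\le s\}=\{a_{s+1}>c\}\in\mathcal G_s$. Thus $\tau(c)$ is a stopping time, and it is nondecreasing in $c$. For $j\in\mathbb Z$, define
$$c_j(t)=(\lfloor a_t/2^j\rfloor+2)\,2^j,\qquad\xi_{t,j}=M_{t,\tau(c_{j+1}(t))}-M_{t,\tau(c_j(t))}.$$
We have $a_t+2^j<c_j(t)\le a_t+2^{j+1}$. Hence $\tau(c_j(t))=t$ when $2^{j+1}<1/T$, and $\tau(c_j(t))=T+1$ when $2^j\ge T$. Therefore
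$$g_t-\bar g_t=\sum_{j\in\mathbb Z}\xi_{t,j},\tag{3}$$
with finitely many nonzero terms.

Fix $j$ and an integer $b\ge0$. All rounds with $\lfloor a_t/2^j\rfloor=b$ share the deterministic values
$$c_j(t)=c:=(b+2)2^j,\qquad c_{j+1}(t)=c':=(2\lfloor b/2\rfloor+4)2^j,$$
and $c<c'\le(b+4)2^j$. Define
$$S_{j,b}=\{t\in[T]:\ \lfloor a_t/2^j\rfloor=b,\ \ t+d_t>\tau(c),\ \ a_{t+1}\le c'\}.$$
Every $t\in S_{j,b}$ satisfies $t\le\tau(c)$, so $S_{j,b}$ is $\mathcal G_{\tau(c)}$-measurable.

If $\lfloor a_t/2^j\rfloor=b$ but $t\notin S_{j,b}$, then $\xi_{t,j}=0$. Indeed, either $g_t$ has arrived by time $\tau(c)$, or $a_{t+1}>c'$ and $\tau(c)=\tau(c')=t$. The next lemma controls the size of $S_{j,b}$.

**Lemma 1.** *For $t\in S_{j,b}$, let $v_{t,j}=m_t+1$ if $j\le0$, and $v_{t,j}=2^{j-1}|S_{j,b}|$ if $j\ge1$. Then*
$$v_{t,j}\le m_t+d_t\qquad\text{and}\qquad\sum_{t\in S_{j,b}}\frac1{v_{t,j}}\le4\cdot2^{-|j|}.$$
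*For $j\ge1$, moreover, $|S_{j,b}|\le\min\{\sigma,2^{1-j}d\}$.*

**Comparison with a non-delayed adversary.** The following lemma is the main step.

**Lemma 2.** *Let $\phi$ be attainable without delay, let $\mathcal H_0\subseteq\dots\subseteq\mathcal H_I$ be a filtration on a finite probability space, and let $\Delta>0$. For each $i\in[I]$, let $S_i\subseteq[T]$ be a random set, with a weight $w_t>0$ and a vector $\xi_t$ for each $t\in S_i$. Assume the following.*

*(a) $S_i$ and its weights are $\mathcal H_{i-1}$-measurable. For $i<i'$, every element of $S_i$ is smaller than every element of $S_{i'}$.*

*(b) $(\xi_t)_{t\in S_i}$ is $\mathcal H_i$-measurable. On each atom of $\mathcal H_{i-1}$, each $\xi_t$ with $t\in S_i$ has mean zero and takes values in a set of diameter at most $\Delta$.*

*(c) $\sum_{t\in S_i}(\Delta/w_t)^2\le1/2$.*

*Put $w_t=0$ and $\xi_t=0$ for all other rounds. Then every random $\mathbf u\in\mathcal K^T$ satisfies*
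$$-\mathbb E\sum_t\langle\xi_t,u_t\rangle\le\mathbb E\phi(\mathbf u;\mathbf w).$$

Fix $j$ and a parity $p\in\{0,1\}$, and let $b_i=p+2(i-1)$. Let $\lambda_j=2^{-|j|/2}/12$. We apply Lemma 2, with $I$ so large that all later sets are empty, to
$$S_i=S_{j,b_i},\qquad\mathcal H_{i-1}=\mathcal G_{\tau((b_i+2)2^j)},\qquad\xi_t=\frac{\xi_{t,j}}{\lambda_j},\qquad w_t=68G\sqrt{v_{t,j}},\qquad\Delta=\frac{2G}{\lambda_j}.$$

Condition (a) holds because $a_t$ is increasing and $S_{j,b}$ and its weights are $\mathcal G_{\tau(c)}$-measurable.

For (b), recall that $\xi_{t,j}=M_{t,\tau(c')}-M_{t,\tau(c)}$ with $c'\le(b_i+4)2^j=(b_{i+1}+2)2^j$. This gives measurability, and optional stopping gives mean zero. On an atom of $\mathcal H_{i-1}$, the second term is constant and the first has norm at most $G$. This gives the diameter bound.

For (c), Lemma 1 gives
$$\sum_{t\in S_i}\Big(\frac\Delta{w_t}\Big)^2\le\frac{4\cdot144\cdot4}{68^2}<\frac12.$$

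Lemma 1 also gives $w_t\le W_t$. Applying Lemma 2 to both parities and adding, we obtain
$$-\mathbb E\sum_t\langle\xi_{t,j},u_t\rangle\le2\lambda_j\,\mathbb E\phi(\mathbf u;\mathbf W).\tag{4}$$
Finally,
$$\frac1{36}+2\sum_{j\in\mathbb Z}\lambda_j=\frac1{36}+\frac{3+2\sqrt2}6<1.$$
So (2), (3) and (4) give $\mathbb EF\le0$. ∎

### 4.2 Proof of Lemma 1

Let $j\le0$. The intervals $[a_t,a_{t+1})$ for $t\in S_{j,b}$ are disjoint, have lengths $1/(m_t+1)$, and lie in $[b2^j,(b+4)2^j]$. This bounds the sum, and $m_t+1\le m_t+d_t$.

Now let $j\ge1$ and $k=|S_{j,b}|\ge1$. The sum equals $2^{1-j}$, so it remains to prove $k2^{j-1}\le d_t$ for $t\in S_{j,b}$, and $k\le\sigma$.

Put $s_1=\tau(c)$. Since $s_1<t+d_t\le T+1$, we have $s_1\le T$ and $a_{s_1+1}>(b+2)2^j$. Let $s_0$ be the first index with $a_{s_0}\ge(b+1)2^j$. The clock advances by at most one per round, so
$$a_{s_1+1}-a_{s_0}>2^j-1\ge2^{j-1}.$$
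In particular, $s_0\le s_1$.

Every $t\in S_{j,b}$ satisfies $t<s_0$ and $t+d_t>s_1$. Hence $m_s\ge k$ for all $s_0\le s\le s_1$. It follows that $k\le\sigma$, and that the clock advances by at most $1/k$ in each of these rounds. Thus
$$d_t>s_1-t\ge s_1-s_0+1\ge k2^{j-1}.\qquad∎$$

### 4.3 Proof of Lemma 2

We first recall a standard consequence of the Khintchine inequality in its sharp form, $\mathbb E|\langle\alpha,\epsilon\rangle|\ge\|\alpha\|_2/\sqrt2$ for uniform $\epsilon\in\{\pm1\}^k$ (Szarek, 1976). If $\|\theta\|_2^2\le1/2$, then there is a joint law of a uniform $\epsilon\in\{\pm1\}^k$ and a uniform sign $\zeta$ such that
$$\mathbb E[\epsilon\mid\zeta]=\zeta\theta.\tag{5}$$

To see this, consider the set of vectors $\mathbb E[q(\epsilon)\epsilon]$ over all $q:\{\pm1\}^k\to[-1,1]$. It is compact and convex, with support function $\alpha\mapsto\mathbb E|\langle\alpha,\epsilon\rangle|$. It therefore contains $\theta$. Take a corresponding $q$, replace it by its odd part, and draw $\zeta$ with $\mathbb E[\zeta\mid\epsilon]=q(\epsilon)$. Then $\mathbb E\zeta=0$, $\mathbb E\epsilon=0$ and $\mathbb E[\zeta\epsilon]=\theta$, which gives (5).

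We now generate a point $\omega$ of the probability space in stages, together with vectors $h_t$. Draw an atom $A_0$ of $\mathcal H_0$ according to its probability. At stage $i$, the atom $A_{i-1}$ determines $S_i$ and the numbers $\theta_t=\Delta/w_t$ for $t\in S_i$. Proceed as follows.

1. Draw two independent atoms $A^+,A^-$ of $\mathcal H_i$ from the conditional law given $A_{i-1}$.
2. Independently, draw $((\epsilon_t)_{t\in S_i},\zeta)$ as in (5). This is possible by (c).
3. Set $h_t=\epsilon_t\big(\xi_t(A^+)-\xi_t(A^-)\big)/\theta_t$ for $t\in S_i$, and set $A_i=A^\zeta$.

After stage $I$, draw $\omega$ from the conditional law given $A_I$, and put $h_t=0$ for all remaining rounds. By (b), $\|h_t\|\le w_t$.

Given $A_{i-1}$, the pair $(A^\zeta,A^{-\zeta})$ again consists of two independent draws from the conditional law. Hence $\omega$ has the original distribution. By (5),
$$\mathbb E[h_t\mid A^+,A^-,\zeta]=\xi_t(A^\zeta)-\xi_t(A^{-\zeta}).$$
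The last term has mean zero given $A^\zeta$, so $\mathbb E[h_t\mid A_i]=\xi_t(A_i)$ for $t\in S_i$. Given $A_i$, the later stages are independent of $h_t$. Therefore
$$\mathbb E[h_t\mid\omega]=\xi_t(\omega)\qquad\text{for all }t.\tag{6}$$

Run $\mathcal A$ on the bounds $w_t$ and vectors $h_t$, in the order $t=1,\dots,T$. Suppose $t\in S_i$. By (a), all inputs that precede the decision $y_t$ are determined by the earlier stages, by $A^+$ and $A^-$, and by the signs $\epsilon_s$ with $s\in S_i$ and $s<t$. The sign $\epsilon_t$ is uniform and independent of these. Hence $\mathbb E\langle h_t,y_t\rangle=0$.

The guarantee of $\mathcal A$ holds for all comparators simultaneously, so it holds for $\mathbf u(\omega)$. Taking expectations and using (6), we get
$$-\mathbb E\sum_t\langle\xi_t,u_t\rangle=\mathbb E\sum_t\langle h_t,y_t-u_t\rangle\le\mathbb E\phi(\mathbf u;\mathbf w).\qquad∎$$

### 4.4 Proof of Corollary 1

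Keep copies $0,1,2,\dots$ of the algorithm that attains $\psi$. Assign round $t$ to the smallest $i\ge0$ with $W_t\le2^iG$, and play the decision of copy $i$. Feed that copy $h_t/2^i$, and feed all other copies zero.

The rounds of copy $i$ contribute at most $2^i\psi(\mathbf u)$. Summing over the copies that are used shows that
$$\phi(\mathbf u;\mathbf W)=4\max\{1,\max_tW_t/G\}\,\psi(\mathbf u)$$
is attainable without delay. Now apply Theorem 1, using $m_t+d_t\le2d$ and $4\cdot68\sqrt2<385$. ∎

### 4.5 Proof of Theorem 2

**Lower bound.** Take $s$ with $m_s+1=\sigma$, and let $S=\{t\le s:t+d_t>s\}$. This set has $\sigma$ elements, and none of them sees the feedback of another.

Let $\mathcal K=[-1,1]$ and $G=1$, and consider the two comparators $\pm\mathbf 1_S$. Without delay, play zero outside $S$ and run gradient descent on $S$, starting at zero with step size $1/\sqrt\sigma$. The regret is at most $\sqrt\sigma$.

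With delay, draw a uniform sign $\epsilon$, and take $\mathbf g=-\epsilon\mathbf 1_S$ and $\mathbf u=\epsilon\mathbf 1_S$. The decisions on $S$ are independent of $\epsilon$, so the expected regret is $\sigma$.

**Upper bounds.** The bound $385\sqrt d$ is Corollary 1. The bound $\sigma$ is BOLD. Each round is assigned to one of $\sigma$ copies that is not waiting for feedback, and each copy is fed zero in the rounds that are not its own.

For the last bound, repeat Section 4.1 with the fixed delay sequence and with target $\rho\psi(\mathbf u)$. Run $\mathcal A$ on $\bar g_t$ itself, so that the first term in (2) becomes $\mathbb E\psi(\mathbf u)$. By Lemma 1, $|S_{j,b}|\le k_j$, where
$$k_j=4\cdot2^j\sigma\quad(j\le0),\qquad k_j=\min\{\sigma,2^{1-j}d\}\quad(j\ge1).$$
Apply Lemma 2 with $\xi_t=\xi_{t,j}/\sqrt{8k_j}$, $w_t=G$ and $\Delta=2G/\sqrt{8k_j}$. Here $\phi(\mathbf u;\mathbf W)$ is $\psi(\mathbf u)$ if all $W_t\le G$, and infinite otherwise. The right side of (4) becomes $2\sqrt{8k_j}\,\mathbb E\psi(\mathbf u)$. Hence
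$$\rho(\mathbf d)\le1+2\sum_{j\in\mathbb Z}\sqrt{8k_j}=O\big(\sqrt\sigma\log(2d/\sigma)\big).\qquad∎$$

### 4.6 Proof of Theorem 3

The idea is that a long-delayed gradient can encode the comparators of all the rounds that overtake it. A non-delayed player can read this information in time, but a delayed player cannot.

**Construction.** Let $\gamma=\varepsilon/(2\sigma)$ and $B=\lceil4\gamma^{-2}\ln(1+\gamma^{-2})\rceil$. The rounds are the nodes of a complete $B$-ary tree with $\sigma$ levels, in depth-first preorder. Let $d_t$ be the size of the subtree rooted at $t$. The rounds outstanding at $t$ are then exactly its proper ancestors. So $m_t$ is the depth of $t$, the backlog is $\sigma$, and $d=T\le B^\sigma$.

Take $n=2^T$, and choose unit vectors $e_v$ indexed by sign strings $v$ of length less than $T$, with distinct strings of equal length receiving orthogonal vectors. For $\epsilon\in\{\pm1\}^T$, let $v_t$ be the restriction of $\epsilon$ to the proper descendants of $t$. Put
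$$u_t^\epsilon=\alpha_t\,\epsilon_t\,e_{v_t},\qquad\alpha_t=B^{-m_t}.$$
Let $\mathcal U$ be the set of all $\mathbf u^\epsilon$. Each level has total weight one, so $\sum_t\alpha_t=\sigma$.

**With delay.** Draw $\epsilon$ uniformly and use linear losses with $g_t=-\epsilon_te_{v_t}$. A gradient $g_s$ depends only on the signs in the subtree of $s$. If it has arrived before round $t$, that subtree does not contain $t$. Hence $\epsilon_t$ is independent of $(x_t,v_t)$, and $\mathbb E\langle g_t,x_t\rangle=0$. The expected regret against $\mathbf u^\epsilon$ is therefore $\sum_t\alpha_t=\sigma$.

**Without delay.** We construct, by induction on $L$, an algorithm $\mathcal A_L$ for the tree with $L$ levels. It plays $\|y_t\|_2\le\alpha_t$ and has regret at most $1+2(L-1)\gamma$. For $L=1$, it plays zero.

For $L>1$, it plays zero at the root and receives $h$ with $\|h\|_2\le1$. It forms the list
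$$\mathcal V=\{v\in\{\pm1\}^{d_1-1}:|\langle h,e_v\rangle|>\gamma\},$$
which has at most $\gamma^{-2}$ elements. On the remaining rounds it runs Hedge over the following experts:

- for each $v\in\mathcal V$, the comparator sequence determined by $v$;
- one expert that runs $\mathcal A_{L-1}$ on each child subtree, with decisions scaled by $1/B$.

The losses of these experts lie in $[-\alpha_t,\alpha_t]$, and $\sum_{t>1}\alpha_t^2\le2/B$. By the standard Hedge bound, the regret to each expert is at most
$$\Big(2\ln(1+\gamma^{-2})\sum_{t>1}\alpha_t^2\Big)^{1/2}\le\gamma.$$

If the true string $v_1$ is in $\mathcal V$, the root costs at most $1$, and the total regret is at most $1+\gamma$. Otherwise the root costs at most $\gamma$, and the last expert has regret at most $1+2(L-2)\gamma$. The total is then at most $1+2(L-1)\gamma$. This completes the induction, and $1+2(\sigma-1)\gamma\le1+\varepsilon$. ∎

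### 4.7 Proof of Theorem 4

For the analysis, carry out Steps 1 and 2 also for the last blocks, after round $T$, so that both copies receive $T$ inputs.

Fix a block $z$, and condition on the state of its copy when the clones are made. Let $y_t(\epsilon)$ be the decision of this copy in round $t\in\mathcal T_z$ when it is fed $h_s(\epsilon)$ in the earlier rounds of the block. Write $\mathbb E_0$ for expectation under uniform signs, and let $\bar y_t=\mathbb E_0y_t$. The played point $x_t$ is an average of $J$ independent samples of $y_t$, so
$$\mathbb E\|x_t-\bar y_t\|_2\le R/\sqrt J.\tag{7}$$

Now condition also on the signs of the clones and on the gradients of block $z$. Since $\bar\ell_z$ is odd, the signs that Step 1 later produces for this block have density $1+\bar\ell_z$ with respect to the uniform law. Define
$$L_z(\epsilon)=\sum_{t\in\mathcal T_z}\langle h_t(\epsilon),y_t(\epsilon)-u_t\rangle.$$
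Then $|L_z|\le2GR|\mathcal T_z|$. Also $\mathbb E_0L_z=0$, because $y_t$ depends only on the signs before round $t$.

Expand $\mathbb E_0[\ell_zL_z]$ over pairs of rounds $(s,t)$. If $s\ne t$, the signs of the later round appear linearly and only once, so the term vanishes. For $s=t$, use $V_tV_t^\top g_t=g_t$. This gives
$$\mathbb E_0[\ell_zL_z]=\frac\delta{\sqrt r}\sum_{t\in\mathcal T_z}\langle g_t,\bar y_t-u_t\rangle.\tag{8}$$

The squared coefficients of $\ell_z$ sum to at most $\delta^2d=1/(2\ln N)$. By Hoeffding's inequality,
$$\mathbb E_0|\ell_z-\bar\ell_z|\le\int_1^\infty2e^{-x^2\ln N}\,dx\le\frac1{N\ln N}.$$
Under the law used by the algorithm, the mean of $L_z$ is $\mathbb E_0[\bar\ell_zL_z]$. By (8), this mean is at least
$$\frac\delta{\sqrt r}\sum_{t\in\mathcal T_z}\langle g_t,\bar y_t-u_t\rangle-\frac{2GR|\mathcal T_z|}{N\ln N}.$$

Each copy is fed vectors of norm at most $G$, and zero in the blocks of the other parity. Hence $\sum_zL_z\le2\psi(\mathbf u)$ surely. Taking expectations and using $d\le T$ and $N=3rT^2$, we obtain
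$$\mathbb E\sum_t\langle g_t,\bar y_t-u_t\rangle\le\sqrt{2rd\ln N}\Big(2\psi(\mathbf u)+\frac{2GRT}{N\ln N}\Big)\le\sqrt{8rd\ln N}\,\psi(\mathbf u)+GR.$$
Convexity and (7) finish the proof. ∎

### 4.8 Proof of Theorem 5

Divide the rounds into blocks of length $d$, and deliver all feedback of a block at its end. Draw $u_1,\dots,u_T$ independently and uniformly from $\{\pm n^{-1/2}\}^n$, and use linear losses with $g_t=-u_t$. Let $\kappa=\sqrt{2d\ln(4Q)/n}$.

In each block, the algorithm $\mathcal A$ plays zero until its regret against $\mathbf u$ within that block exceeds $\kappa$. It then plays $u_t$ for the rest of the block. It attains the function $\psi$ that equals $(\kappa+1)T/d$ at $\mathbf u$ and is infinite elsewhere.

Fix a block. Condition on the randomness of the reduction and on the comparators outside the block. Consider an imaginary run in which every query about a round of this block is answered by zero. Until the block ends, the queries and decisions of this run are independent of the comparators in the block.

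For a fixed query, $\sum_s\langle h_s,u_s\rangle$ over the block is a sum of independent signs whose squared coefficients total at most $d/n$. By Hoeffding's maximal inequality, the true answer is nonzero with probability at most $e^{-n\kappa^2/(2d)}=1/(4Q)$.

Thus the real and imaginary runs agree through the block with probability at least $3/4$. Consequently $\mathbb E\langle u_t,x_t\rangle\le1/2$ in each round, and
$$\mathbb E[\mathrm{DR}(\mathbf u)]=\sum_t\big(1-\mathbb E\langle u_t,x_t\rangle\big)\ge\frac T2.$$
The same bound holds for some fixed $\mathbf u$. Its ratio to $\psi(\mathbf u)$ is at least $d/(2\kappa+2)\ge\frac14\min\{d,d/\kappa\}$, as claimed. ∎

## 5. Conclusion

The factor $\sqrt d$ known for path-length bounds holds for every dynamic regret guarantee in the sense of Definition 1, in every norm and for unknown delays. The cost can be charged round by round, through the number of rounds that overlap each round. In this generality the in-order assumption has real content: it reduces the worst-case price of a backlog $\sigma$ from $\sigma$ to $\Theta(\sqrt\sigma)$.

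Our general theorem is an existence result, and Theorem 5 shows that no efficient black-box version is possible in high dimension. We have not determined the exact price as a joint function of $\sigma$ and $d$ for out-of-order delays. Bandit feedback and guarantees that exploit curvature are also outside our results.
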